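\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Conformal Deformation of Elbau--Felder Ensembles:\\ an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Veneziani, Pereira and Marchetti on normal random matrices. The potential is proportional to $W=|z|^2-2\Re\sum_{j=2}^{n+1}t_jz^j$, where $4|t_2|^2=1-s$, $t_2\to1/2$ as $s\to0$, and $t_j=s^{\Delta_j}\tau_j$ with $\Delta_j\ge1$ for $j\ge3$. The spectrum is confined to a neighborhood of the origin on which $W\ge cs|z|^2$, a condition that we show to be necessary. For a small conformal radius, fixed independently of $s\in(0,1]$, the limiting eigenvalue density is uniform inside a unique polynomial curve. If these $\Delta_j$ exceed $1$, it tends to the semicircle law as $s\to0$. The proof rests on the contraction principle, the maximum principle and a change of variables.
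\end{abstract}

\section{Introduction and Statement of Results}

The eigenvalues of a large Gaussian Hermitian matrix are distributed according to Wigner's semicircle law
\begin{equation}\label{wigner}
d\mu_W(x)=\frac1{2\pi r^2}\sqrt{4r^2-x^2}\,\chi_{[-2r,2r]}(x)\,dx ,
\end{equation}
whereas those of a random normal matrix spread over a region of the plane. This paper concerns the passage from the second situation to the first, for invariant ensembles
\begin{equation}\label{ens}
P(M)\,dM\propto\exp\{-N\operatorname{Tr}V(M)\}\,dM
\end{equation}
of normal $N\times N$ matrices with
\begin{equation}\label{pot}
V=\frac W{t_0},\qquad W(z)=|z|^2-2\Re p(z),\qquad p(z)=\sum_{j\ge1}t_jz^j .
\end{equation}

Wiegmann, Zabrodin and their collaborators \cite{WZ,KKMWZ} found by formal arguments that, as $N\to\infty$, the eigenvalues fill uniformly a domain of area $\pi t_0$, and that the $t_j$ are the exterior harmonic moments of its boundary $\gamma$:
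\begin{equation}\label{mom}
t_j=\frac1{2\pi ij}\oint_\gamma\bar z\,z^{-j}\,dz,\qquad j\ge1 .
\end{equation}
Here $\gamma$ runs counterclockwise around the origin. Elbau and Felder \cite{EF} made this rigorous for polynomials $p$ with $t_1=0$ and $|t_2|<1/2$, by confining the spectrum to a suitable compact set and taking $t_0$ small. Veneziani, Pereira and Marchetti \cite{VPM} followed the domain up to the excluded value $t_2=1/2$, where it collapses to a slit. Their setting is the following.

\medskip\noindent\textbf{The Family of Potentials.} Fix $n\ge1$, $\varphi\in[0,2\pi)$, $\boldsymbol\tau=(\tau_3,\dots,\tau_{n+1})\in\mathbb C^{n-1}$ and exponents $\Delta_2,\dots,\Delta_{n+1}\ge1$. For $s\in(0,1]$ define $\boldsymbol t(s)=(t_j)_{j\ge1}$ by
\begin{equation}\label{family}
t_2=\frac{\sqrt{1-s}}2\exp(is^{\Delta_2}\varphi),\qquad t_j=s^{\Delta_j}\tau_j\quad(3\le j\le n+1),
\end{equation}
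all other $t_j$ being zero.

\medskip\noindent\textbf{The Ensemble.} The measure (\ref{ens}) is restricted to matrices with spectrum in $\Sigma$, the closure of a bounded open set containing $0$. We fix $R>0$ so small that
\begin{equation}\label{R}
B:=\{|z|\le R\}\subset\Sigma,\qquad \sum_{j=3}^{n+1}j(j-1)|\tau_j|R^{j-2}\le\frac18 .
\end{equation}
Elbau and Felder require the origin to be the non-degenerate absolute minimum of $W$ on $\Sigma$. For the family (\ref{family}) we take this in the form
\begin{equation}\label{conf}
W(z)\ge cs|z|^2\qquad(z\in\Sigma,\ 0<s\le1)
\end{equation}
with a constant $c\in(0,1/4]$.

\medskip
We prove the main theorem of \cite{VPM} in the following form.

\begin{theorem}\label{main}
Assume (\ref{family})--(\ref{conf}), and let $0<r<r_0:=cR/16$. For every $s\in(0,1]$ there is $t_0\in[sr^2/2,\,2sr^2]$ such that the following hold.
\begin{itemize}
\item[1)] Exactly one simple closed analytic curve $\gamma(s)$ around the origin has exterior harmonic moments $\boldsymbol t(s)$ and encloses the area $\pi t_0$. It is a polynomial curve of degree at most $n$, and of degree $n$ when $t_{n+1}\ne0$.
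\item[2)] The exterior Riemann map of $\gamma(s)$, which parametrizes it on $|w|=1$, is
\[
h(w;s)=rw+\sum_{j=0}^nr^j\alpha_jw^{-j}.
\]
The $\alpha_j$ are determined by $t_0$ and $\boldsymbol t(s)$, and are continuous in $s$.
\item[3)] As $N\to\infty$, the eigenvalue density converges to the uniform probability measure $\mu_s$ on the interior $D(s)$ of $\gamma(s)$. If $\Delta_j>1$ for $3\le j\le n+1$, then, as $s\to0$, the maps $h(w;s)$ converge uniformly on $|w|\ge1$ to the Riemann map $r(w+1/w)$ of $\mathbb C\setminus[-2r,2r]$, and $\mu_s$ converges weakly to the Wigner law (\ref{wigner}).
\end{itemize}
\end{theorem}

\begin{remark}\label{cutoff}
The dependence on $\Sigma$ is left implicit in \cite{VPM}. Assuming (\ref{conf}) loses nothing: Section \ref{nec} shows that item 3) cannot hold without it. By (\ref{W}) below, the disk $\Sigma=B$ satisfies (\ref{conf}) with $c=1/4$, and then $r_0=R/64$ depends on $\boldsymbol\tau$ alone. Items 1) and 2) do not involve $\Sigma$, so they always hold with this $r_0(\boldsymbol\tau)$.
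\end{remark}

\begin{remark}
The proof in \cite{VPM} is the only earlier one known to us. It solves the moment problem by Crandall--Rabinowitz bifurcation theory, checks the equilibrium inequality by extending the comparison with an ellipse made in \cite{EF}, and finds the limit through balayage and an expansion of the Schwarz function around its branch cut. We replace these three steps by a contraction, a convexity argument and the computation of one Jacobian. We use no result of \cite{VPM}, and from \cite{EF} only the general potential theory stated in Section \ref{eig}.
\end{remark}

\begin{remark}
Several ingredients are known. Equation (\ref{fix}) is the relation between a quadrature domain and its Riemann map, in the form given by Graven and Makarov \cite[Eq.~(1.16)]{GM}; our observation is that it is a contraction on a set independent of $s$. The univalence test $\sum j|a_j|<r$ is classical and is also used in \cite{VPM}. The map $H$ in (\ref{H}) is the familiar quasiconformal extension of such functions \cite{Kr}. Lemma \ref{schwarz} is essentially \cite[Lemma 6.3]{EF}. Applying the maximum principle to second derivatives is a standard device for obstacle problems \cite{Ca}, and convex potentials for normal ensembles are discussed in \cite{HM}. The view of a Hermitian density as the width of a thin domain appears, formally, in \cite{MWZ}.
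\end{remark}

Section \ref{basic} collects the preliminaries. Section \ref{riemann} constructs the curve, and Section \ref{equil} establishes the equilibrium inequality. In Section \ref{deform} we let $s\to0$ and prove Theorem \ref{main}. Section \ref{ex} examines the hypotheses, and Section \ref{concl} concludes.

\section{Basic Setting}\label{basic}

\subsection{Eigenvalue Distribution}\label{eig}

Let $U^\nu(z)=-\int\log|z-\zeta|\,d\nu(\zeta)$. We use the following standard facts, valid for any continuous potential $V$ on $\Sigma$ \cite[Theorem 3.1, Proposition 3.4, Corollary 3.5, Theorem 4.1]{EF}. The energy $\int(V+U^\nu)\,d\nu$ has a unique minimizer among probability measures on $\Sigma$, the \emph{equilibrium measure}. The expected eigenvalue density converges weakly to it as $N\to\infty$. A probability measure $\nu$ on $\Sigma$ with bounded density is the equilibrium measure if and only if
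\begin{equation}\label{EL}
E:=V+2U^\nu\quad\text{equals }\min_\Sigma E\text{ on the support of }\nu .
\end{equation}

\subsection{Bounds on the Potential}

Write $p(z)=t_2z^2+q(z)$ and $Lz=\bar z-2t_2z$. By (\ref{family}) and (\ref{R}),
\begin{equation}\label{small}
\kappa:=2|t_2|=\sqrt{1-s}\le1-\frac s2,\qquad
\eps:=\sum_{j=3}^{n+1}j(j-1)|t_j|R^{j-2}\le\frac s8 .
\end{equation}
In particular $\kappa+4\eps\le1$, and the real-linear map $L$ is invertible. On $B$ we have $|q''|\le\eps$, $|q'|\le\eps|z|$ and $2|q|\le\eps|z|^2$. Since $W=\frac12|Lz|^2+\frac s2|z|^2-2\Re q$, it follows that
\begin{equation}\label{W}
\tfrac14s|z|^2\le W(z)\le\tfrac12|Lz|^2+s|z|^2\qquad(z\in B).
\end{equation}

\subsection{Curves and Schwarz Function}

A curve is \emph{polynomial of degree $n$} if it is the image of $|w|=1$ under
\begin{equation}\label{h}
h(w)=rw+\sum_{j=0}^na_jw^{-j}
\end{equation}
with $r>0$ and $a_n\ne0$. Every simple closed analytic curve has a \emph{Schwarz function}, which is holomorphic near the curve and equals $\bar z$ on it \cite{Da}.

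\begin{lemma}\label{schwarz}
Let $\Gamma$ be a simple closed analytic curve with moments $\boldsymbol t(s)$, whose interior $G$ contains $0$ and has area $\pi t_0$. Let $\nu$ be the uniform probability measure on $G$, and put
\[
E=V+2U^\nu,\qquad C(z)=\frac1\pi\int_G\frac{d^2\zeta}{z-\zeta},\qquad S=p'+C .
\]
Then $E$ is continuously differentiable on $\mathbb C$, with $t_0\,\partial_zE=\bar z-S$. On $\overline G$ we have $S=\bar z$ and $E=E(0)$. Outside $\overline G$ the function $S$ is holomorphic, and it has a holomorphic continuation across $\Gamma$ with $|S'|=1$ on $\Gamma$.
\end{lemma}

\begin{proof}
Since $\nu$ has bounded density, $C$ is continuous and we may differentiate $U^\nu$ under the integral. For $z\in G$ the Cauchy--Pompeiu formula reads
\[
\bar z-C(z)=\frac1{2\pi i}\oint_\Gamma\frac{\bar\zeta\,d\zeta}{\zeta-z}.
\]
By (\ref{mom}), the right side has the same Taylor series at $0$ as $p'$. Hence $S=\bar z$ on $\overline G$, and $E$ is constant there. On the outer side of $\Gamma$, the difference between $S$ and the Schwarz function is holomorphic with boundary value zero, so it vanishes. Differentiating the Schwarz function along $\Gamma$ gives $|S'|=1$.
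\end{proof}

\section{Riemann Map and Exterior Harmonic Moments}\label{riemann}

From now on $0<r<r_0\le R/64$. For a Laurent polynomial $f$, let $[f]_+$ be its part of degree $\ge0$, and let $\|f\|$ be the sum of the moduli of its coefficients. This norm is submultiplicative, so
\begin{equation}\label{lip}
\|q''(f)\|\le\eps,\qquad\|q'(f)-q'(g)\|\le\eps\|f-g\|\qquad\text{if }\|f\|,\|g\|\le R .
\end{equation}
Let $X$ be the compact set of maps (\ref{h}) with the given $r$, with $|a_0|\le r$ and with $\sum_jj|a_j|\le r$. We allow $a_n=0$.

\begin{proposition}\label{fixed}
Exactly one $h\in X$ satisfies
\begin{equation}\label{fix}
\sum_{j=0}^n\bar a_jw^j=[p'(h)]_+=2t_2(a_0+rw)+u(w),\qquad u:=[q'(h)]_+ .
\end{equation}
It is continuous in $s$, and
\begin{equation}\label{u}
\|u\|\le3\eps r,\qquad\|u'\|\le2\eps r,\qquad\sum_jj|a_j|<r .
\end{equation}
\end{proposition}

\begin{proof}
For $h\in X$, the polynomial $[p'(h)]_+$ has degree at most $n$. Write it as $\sum\bar b_jw^j$ and set $Th=rw+\sum b_jw^{-j}$. As $\|h\|\le3r$ and $\|h'\|\le2r$, (\ref{lip}) gives $\|u\|\le3\eps r$ and $\|u'\|\le\|q''(h)h'\|\le2\eps r$. Therefore
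\[
|b_0|\le(\kappa+3\eps)r\le r,\qquad\sum_jj|b_j|\le(\kappa+2\eps)r<r ,
\]
and $T$ maps $X$ into itself. By (\ref{lip}) it is a contraction with constant $\kappa+\eps<1$, and (\ref{fix}) says that $Th=h$. As $s'\to s$, every limit point in $X$ of the solutions for $s'$ solves (\ref{fix}) for $s$, so continuity follows from uniqueness.
\end{proof}

Let $h$ be this solution and $\gamma$ the image of the unit circle. Continue $h$ from the circle into the disk by
\begin{equation}\label{H}
H(w)=rw+\sum_{j=0}^na_j\bar w^j,\qquad|w|\le1 .
\end{equation}

\begin{proposition}\label{curve}
The curve $\gamma$ is simple and analytic, surrounds the origin and has moments $\boldsymbol t(s)$. Its exterior Riemann map is $h$. The map $H$ is a diffeomorphism of the unit disk onto the interior $D$ of $\gamma$, and its Jacobian satisfies
\begin{equation}\label{J}
|J(w)-sr^2|\le4\eps r^2\le\tfrac12sr^2 .
\end{equation}
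\end{proposition}

\begin{proof}
Differentiating (\ref{fix}) gives $J=r^2-m^2$ with $m=|2t_2r+u'(w)|$. By (\ref{u}), $|m-\kappa r|\le2\eps r$ and $m\le r$. Since $J-sr^2=(\kappa r-m)(\kappa r+m)$, this proves (\ref{J}).

Put $\xi=r-\sum j|a_j|>0$. The inequality $|w^j-v^j|\le j|w-v|$ on the closed unit disk yields $|H(w)-H(v)|\ge\xi|w-v|$ there. Applied to $1/w$ and $1/v$, it yields $|h(w)-h(v)|\ge\xi|w-v|$ for $|w|,|v|\ge1$. So both maps are injective and nonsingular, and they agree on the circle. Hence $\gamma$ is simple and analytic, $H$ maps $|w|<1$ onto its interior, and $h$ maps $|w|>1$ onto its exterior.

On $|w|=1$, equation (\ref{fix}) gives
\[
L(h(w))=sr\bar w+u(w)-2t_2\,\overline{\bigl(u(w)-u(0)\bigr)} .
\]
The last two terms together have modulus at most $6\eps r<sr$. Thus $L(\gamma)$ avoids $0$ and winds around it, and then so does $\gamma$.

Finally, (\ref{fix}) says that $\overline{h(w)}-p'(h(w))$ agrees on the circle with a Laurent polynomial $g(w)$ that has only negative powers. For $j\ge1$,
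\[
\oint_\gamma\bigl(\bar z-p'(z)\bigr)z^{-j}\,dz=\oint_{|w|=1}g\,h^{-j}h'\,dw=0 ,
\]
because the last integrand is holomorphic on $|w|\ge1$ and is $O(w^{-2})$ at infinity. This is (\ref{mom}).
\end{proof}

We define $\pi t_0$ to be the area of $D$. Then $t_0$ is the mean of $J$ over the unit disk, and (\ref{J}) gives
\begin{equation}\label{t0}
\tfrac12sr^2\le t_0\le2sr^2,\qquad|J/t_0-1|\le16\,\eps/s .
\end{equation}

\section{Equilibrium Measure}\label{equil}

In this section $\Gamma$ is \emph{any} curve as in Lemma \ref{schwarz}, with the value of $t_0$ just defined. Treating all such curves at once will also prove uniqueness. We begin with the points far from the origin.

\begin{lemma}\label{far}
If $\Gamma$ has a point of modulus at least $r$, then $E(z)>E(0)$ for all $z\in\Sigma$ with $|z|\ge R/2$.
\end{lemma}

\begin{proof}
Among sets of given area, a disk centered at $y$ maximizes $\int|y-\zeta|^{-1}d^2\zeta$. Hence $|C|\le2\sqrt{t_0}$ everywhere. For each $\rho\in(0,r)$, the connected set $G$ contains a point $y$ with $|y|=\rho$. At this point $Ly=C(y)+q'(y)$, so $|Ly|\le2\sqrt{t_0}+\eps r\le3\sqrt{t_0}$. By (\ref{W}) and (\ref{t0}), $V(y)\le7$.

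Using $E(0)=E(y)$, $|z-\zeta|\le|y-\zeta|+2|z|$ and $\log(1+x)\le\sqrt x$, we obtain
\begin{align*}
E(z)-E(0)&=V(z)-V(y)-2\int\log\frac{|z-\zeta|}{|y-\zeta|}\,d\nu(\zeta)\\
&\ge V(z)-7-2\sqrt{2|z|}\int\bigl|\rho-|\zeta|\bigr|^{-1/2}d\nu(\zeta).
\end{align*}
Average over $\rho\in(0,r)$, noting that $\int_0^r|\rho-a|^{-1/2}d\rho\le2\sqrt{2r}$ for every real $a$. With $\lambda=|z|/r$, (\ref{conf}) and (\ref{t0}) give
\[
E(z)-E(0)\ge\tfrac12c\lambda^2-7-8\sqrt\lambda\ge4\lambda-7-8\sqrt\lambda>0 ,
\]
since $\lambda\ge8/c\ge32$.
\end{proof}

Near the origin we use convexity.

\begin{proposition}\label{near}
We have $\overline G\subset\{|z|<R/2\}$, and $E\ge E(0)$ on $B$.
\end{proposition}

\begin{proof}
The inclusion is clear if $\Gamma\subset\{|z|<r\}$. Otherwise it follows from Lemma \ref{far}: the set $\overline G$ is connected, contains $0$, and misses the circle $|z|=R/2$ because $E=E(0)$ on $\overline G$.

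On $|z|=R$ we therefore have
\[
|S'|\le|p''|+|C'|\le\kappa+\eps+\frac{4t_0}{R^2}\le1-\frac{3s}8+\frac{8sr^2}{R^2}\le1 .
\]
On $\Gamma$ we have $|S'|=1$. By the maximum principle, $|S'|\le1$ on $B\setminus\overline G$.

Given $z\in B\setminus\overline G$, move from $z$ straight towards $0$ until $\Gamma$ is first met, at $z_0$. Let $\eta$ be the unit vector from $z_0$ to $z$. By Lemma \ref{schwarz}, along this segment
\[
t_0\,\frac{d^2}{dx^2}E(z_0+x\eta)=2-2\Re\bigl(\eta^2S'(z_0+x\eta)\bigr)\ge0 .
\]
As the gradient of $E$ vanishes at $z_0$, we conclude that $E(z)\ge E(z_0)=E(0)$.
\end{proof}

\section{Conformal Deformation}\label{deform}

Let $\mu_s$ be the uniform probability measure on the domain $D=D(s)$ of Proposition \ref{curve}.

\begin{lemma}\label{limit}
If $\Delta_j>1$ for $3\le j\le n+1$, then, as $s\to0$, we have $h\to r(w+1/w)$ uniformly on $|w|\ge1$, and $\mu_s\to\mu_W$ weakly.
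\end{lemma}

\begin{proof}
Now $\eps/s\to0$ and $2t_2\to1$. The constant term of (\ref{fix}) gives $(1-\kappa)|a_0|\le3\eps r$, so $|a_0|\le6\eps r/s\to0$. The other terms give $a_1\to r$ and $a_j\to0$ for $j\ge2$. This proves the claim on $h$, and shows that $H(w)\to2r\Re w$ uniformly. By (\ref{t0}), $J/t_0\to1$ uniformly. So for every continuous $f$ on $\mathbb C$,
\[
\int f\,d\mu_s=\frac1\pi\int_{|w|<1}f(H(w))\frac{J(w)}{t_0}\,d^2w\ \longrightarrow\ \frac1\pi\int_{|w|<1}f(2r\Re w)\,d^2w .
\]
The limit equals $\frac2\pi\int_{-1}^1f(2rx)\sqrt{1-x^2}\,dx=\int f\,d\mu_W$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Take $h$, $\gamma$ and $t_0$ from Section \ref{riemann}.

\emph{Item 1).} By Proposition \ref{curve}, $\gamma$ has the required moments and area. The top coefficient in (\ref{fix}) is $\bar a_n=(n+1)t_{n+1}r^n$, which settles the degree. Let $\Gamma$ be any simple closed analytic curve around the origin with the same moments and area. By Proposition \ref{near} and (\ref{EL}), the uniform measures inside $\gamma$ and inside $\Gamma$ are both the equilibrium measure of $V$ on $B$. They coincide, so $\Gamma=\gamma$.

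\emph{Item 2).} Put $\alpha_j=r^{-j}a_j$. By item 1), $t_0$ and $\boldsymbol t(s)$ determine $\gamma$, and hence its exterior Riemann map with $h(\infty)=\infty$ and $h'(\infty)>0$. Continuity in $s$ is part of Proposition \ref{fixed}.

\emph{Item 3).} Since $r$ is a Fourier coefficient of $h$ on the circle, $\gamma$ has a point of modulus at least $r$. Lemma \ref{far} and Proposition \ref{near}, applied to $\gamma$, give $E\ge E(0)$ on all of $\Sigma$, and $E=E(0)$ on $\overline D$ by Lemma \ref{schwarz}. By (\ref{EL}), $\mu_s$ is the equilibrium measure on $\Sigma$, and thus the limiting eigenvalue density. The remaining assertions are Lemma \ref{limit}. \qed

\begin{remark}
The curve is also unique if $r$ is prescribed in place of the area. Let $\tilde h=rw+O(1)$ be the exterior Riemann map of a simple closed analytic curve around $0$ with moments $\boldsymbol t(s)$. By Koebe's one-quarter theorem this curve lies in $\{|z|\le4r\}\subset B$. By Lemma \ref{schwarz}, $\overline{\tilde h}-p'(\tilde h)=C(\tilde h)$ has only negative frequencies on the circle, just as for $h$. Parseval's identity gives
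\[
\|h-\tilde h\|_{L^2}\le\|p'(h)-p'(\tilde h)\|_{L^2}\le(\kappa+\eps)\|h-\tilde h\|_{L^2},
\]
so $\tilde h=h$.
\end{remark}

\section{Examples and Role of the Hypotheses}\label{ex}

\subsection{Potentials of Degree 2}

For $n=1$ we have $u=0$, and (\ref{fix}) gives $h=r(w+2\bar t_2/w)$. The map $H$ is real-linear, $D$ is an ellipse, and $J=t_0=sr^2$. Estimate (\ref{t0}) measures the departure of the general case from this one.

\subsection{Potentials of Degree 3 with $\Delta_3=1$}

Let $n=2$, $\varphi=0$ and $t_3=s\tau$ with $\tau>0$. The $a_j$ are real, by the uniqueness in Proposition \ref{fixed}. Since $s=(1-\kappa)(1+\kappa)$, equation (\ref{fix}) becomes
\[
a_2=3s\tau r^2,\qquad a_1=r(\kappa+6s\tau a_0),\qquad a_0=3\tau(1+\kappa)(a_0^2+2ra_1).
\]
As $s\to0$ we get $a_2\to0$ and $a_1\to r$, and every limit point $a\in[-r,r]$ of $a_0$ solves $a=6\tau(a^2+2r^2)$. The roots of this equation have product $2r^2$, so only one lies in $[-r,r]$. Thus $a_0\to a>0$. Moreover
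\[
\frac J{sr^2}=\frac{1-|\kappa+6s\tau(a_0+rw)|^2}s\ \longrightarrow\ 1-12\tau(a+r\Re w)
\]
uniformly. The change of variables in Lemma \ref{limit} shows that $\mu_s$ converges to
\[
\frac{1-6\tau(x+a)}{1-12\tau a}\cdot\frac{\sqrt{4r^2-(x-a)^2}}{2\pi r^2}\,dx,\qquad|x-a|\le2r .
\]
This is not a semicircle law. The condition $\Delta_j>1$ in item 3) therefore cannot be dropped, a possibility raised in the conclusion of \cite{VPM}.

\subsection{The Condition on $\Sigma$}\label{nec}

Let $\Sigma$ be arbitrary and choose $R$ as in (\ref{R}). Suppose that, for some $r<R/64$, the measure $\mu_s$ is the limiting eigenvalue density on $\Sigma$ for every $s\in(0,1]$. For $z\in\Sigma\setminus B$ and $\zeta\in D$ we have $|\zeta|\le3r$, and so $|z-\zeta|\ge e|\zeta|$. By (\ref{EL}),
\[
0\le E(z)-E(0)=V(z)-2\int\log\frac{|z-\zeta|}{|\zeta|}\,d\mu_s(\zeta)\le V(z)-2 .
\]
Hence $W\ge2t_0\ge sr^2$ on the bounded set $\Sigma\setminus B$. Together with (\ref{W}), this gives (\ref{conf}) for some $c>0$. So Theorem \ref{main} covers every $\Sigma$ for which its conclusion is true.

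\section{Conclusion}\label{concl}

The Elbau--Felder condition $|t_2|<1/2$ degenerates at the rate $s$ along the family (\ref{family}), and the higher moments vanish at least as fast. As a result $|p''|<1$ on a disk independent of $s$. This bound makes the moment equations a contraction and the effective potential convex, so no bifurcation analysis is needed at the slit. When the higher moments are $o(s)$, the Jacobian of $H$ is asymptotically constant, and the semicircle law appears as the projection of the uniform measure on a disk.

\end{document}
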